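# Oscillation of Shallow Sigmoid Nets: Why the Classical Inverse Theorem Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate net with one hidden layer of $n$ ReLU, arctan or erf neurons changes sign $O(n)$ times, and fast approximation by ReLU nets forces Besov smoothness. We show that both principles fail for the standard sigmoid. We construct sigmoid nets with $n$ neurons and at least $(2/\pi-o(1))\,n\log n$ sign changes. The excess is visible in mean square: some of these nets stay at constant relative $L^2$ distance from every function with fewer than $cn\log n$ sign changes. As a consequence, the Bernstein inequality with factor $n^\alpha$ and the corresponding inverse theorem are false for every $\alpha>0$. For bias-free nets with polynomially bounded inner weights, we prove that the correct factor has exact order $(n\log n)^\alpha$.

## 1. Introduction

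Counting oscillations is a basic way to find the limits of a neural network. It underlies depth separation [1], bounds on the topology of decision regions [2], and inverse theorems, which infer the smoothness of a target from the rate at which it can be approximated [3]. DeVore, Hanin and Petrova [4] point out that inverse theorems for networks are scarce, a main exception being shallow univariate nets with certain activations such as ReLU. They single out the underlying inverse (Bernstein) inequalities as a problem of major interest. For the sigmoid with free weights, the classical form of these inequalities has, to our knowledge, remained undecided even with one input and one hidden layer.

This paper decides that case. Three facts suggest a positive answer. First, free-knot splines and rational functions satisfy the same Bernstein inequality and have the same approximation spaces in $L^2$ [5, 6, 7]. Second, the matching direct theorem holds for shifts and dilates of smooth bumps [8], and a difference of two sigmoids is such a bump. Third, nets built from the similarly shaped functions arctan and erf have only linearly many sign changes.

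The answer is nevertheless negative. We show that $n$ sigmoid neurons can produce order $n\log n$ sign changes, whereas the earlier constructions known to us give a linear number. We also construct a fixed target on which sigmoid nets save a logarithmic factor of neurons, at every accuracy, over ReLU, arctan and erf nets. This disproves the Bernstein inequality and the inverse theorem. A matching upper bound shows that the logarithm is the exact loss for bias-free nets with polynomially bounded inner weights. We do not determine the exact loss for unrestricted nets.

The reason for the excess is that $\tanh$ has an infinite row of poles. A bias-free net is therefore a sum of dilated copies of one rational function of degree at most $2n$. That function can oscillate $n$ times on one scale, and its copies repeat the oscillation on $\log n$ scales at no extra cost. The main task is to show that the copies do not cancel.

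Section 2 formulates the problem. Section 3 gives the construction and counts sign changes, and Section 4 treats approximation. Section 5 establishes the covariance estimate behind the lower bounds. Section 6 contains the remaining proofs.

## 2. Shallow Nets: Oscillation and Inverse Theorems

Let $\Sigma_n$ be the set of functions
$$
f(x)=c_0+\sum_{i=1}^n c_i\tanh(a_ix+b_i),\qquad x\in\mathbb R,
$$
with arbitrary real inner weights $a_i$, biases $b_i$ and outer weights $c_i$. The logistic function $\sigma(t)=(1+\tanh(t/2))/2$ generates the same set. We write
$$
\Sigma_n^\circ(A)=\Big\{\sum_{i=1}^n c_i\tanh(a_ix):\ c_i\in\mathbb R,\ 0<a_i\le A\Big\}
$$
for the bias-free nets with inner weights at most $A$.

Unless a space is indicated, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2[0,1]$. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

**Definition 2.1.** For a real function $h$ on an interval $I$, let $Z(h,I)$ be the supremum of all $m\ge0$ for which there are $x_0<\dots<x_m$ in $I$ with $h(x_{j-1})h(x_j)<0$ for $1\le j\le m$. Let $\mathcal Z_M$ be the set of square-integrable functions $h$ on $[0,1]$ with $Z(h,[0,1])\le M$.

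For disjoint subintervals $I_j$ of $I$ we have
$$
\sum_j Z(h,I_j)\le Z(h,I).\tag{2.1}
$$
Table 1 lists the standard upper bounds.

**Table 1.** Sign changes of univariate shallow nets with $n$ neurons.

| Activation | Restriction | Upper bound | Reason |
|---|---|---|---|
| ReLU | none | $n+1$ | piecewise linearity |
| arctan | none | $2n-1$ | rational derivative |
| erf | none | $2n-1$ | sums of Gaussians [9] |
| tanh | integers $a_i\in[-A,A]$ | $An$ | rational function of $e^{2x}$ |
| tanh | none | $2^n-1$ | Descartes' rule after clearing denominators |

Sontag [10] showed that $n$ sigmoids interpolate $2n-1$ points, which gives a linear lower bound. Schmitt [11] proved linear rules of signs for classes of radial basis networks. General bounds for sigmoid nets rest on Pfaffian theory and are exponential [2, 12, 13]. Lezeau and Lotz [14] obtain polynomial bounds when the inner weights lie in a bounded part of a lattice.

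We turn to inverse theorems. Let $\mathcal S_{M,r}$ be the set of piecewise polynomials on $[0,1]$ with at most $M$ pieces and degree less than $r$. The knots are free, and
$$
\mathcal S_{M,r}\subset\mathcal Z_{rM}.\tag{2.2}
$$
For $\alpha>0$ put $1/\tau=\alpha+1/2$, and let $B^\alpha$ be the Besov space $B^\alpha_\tau(L^\tau[0,1])$. The following theorem is due to Petrushev [5]; see also [6, Chap. 12].

**Lemma 2.1.** *If $0<\alpha<r$, then $f\in L^2[0,1]$ belongs to $B^\alpha$ if and only if the right side below is finite, and*
$$
\|f\|_{B^\alpha}\asymp\|f\|+\Big(\sum_{M\ge1}M^{\alpha\tau-1}\operatorname{dist}(f,\mathcal S_{M,r})^\tau\Big)^{1/\tau}.
$$
*The constants depend only on $\alpha$ and $r$.*

For ReLU nets in place of $\Sigma_n$, Table 1 and Lemma 2.1 give all three of the following statements.

- **(S1) Linear oscillation.** $Z(f,\mathbb R)\le Cn$ for all $f\in\Sigma_n$.
- **(S2) Bernstein inequality.** $\|f\|_{B^\alpha}\le C_\alpha n^\alpha\|f\|$ for all $f\in\Sigma_n$.
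- **(S3) Inverse theorem.** If $\sum_n n^{\alpha\tau-1}\operatorname{dist}(f,\Sigma_n)^\tau<\infty$, then $f\in B^\alpha$.

The seminorm of $B^\alpha$ scales like the $L^2$ norm, so (S2) cannot be refuted merely by making neurons steep. In this respect it differs from the Sobolev-type Bernstein inequalities for ReLU$^k$ nets in [15, 16], whose constants depend on the geometry of the parameters. Counterexamples to isotropic Bernstein inequalities for Gaussian and rational kernels were given recently in [17], using functions of several variables. Our examples have one variable.

## 3. Construction of Oscillating Nets and Sign Change Analysis

Let $\mathbb O$ be the set of all odd integers, positive and negative. For $k\in\mathbb O$ define $\theta_k=\theta_k(x)=2\arctan(x/k)$. Then
$$
\sin\theta_k=\frac{2kx}{k^2+x^2},\qquad \cos\theta_k=\frac{k^2-x^2}{k^2+x^2},\qquad x\theta_k'(x)=\sin\theta_k.\tag{3.1}
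$$
For a real sine polynomial $P(\theta)=\sum_{m=1}^np_m\sin m\theta$, write $|P|_1=\sum_m|p_m|$ and set
$$
\Lambda P(x)=\sum_{k\in\mathbb O}\frac{P(\theta_k(x))}{k}.
$$
This is an odd function of $x$. Let $S_m$ be the image of $\sin m\theta$ under $\Lambda$. The functions $S_m$ are generated by a single neuron with a varying inner weight.

**Lemma 3.1.** *For $x\in\mathbb R$ we have $|S_m(x)|\le\pi m$. For complex $|s|<1$,*
$$
G(x,s):=\frac{\pi}{1-s^2}\tanh\Big(\frac{\pi x}{2}\cdot\frac{1+s}{1-s}\Big)=\sum_{m\ge1}S_m(x)s^{m-1}.\tag{3.2}
$$

Derivatives with respect to a weight can be approximated by finite differences of neurons, a classical device [18, 19]. Here the same $n$ neurons serve for all of $S_1,\dots,S_n$.

**Lemma 3.2.** *Let $P$ be a sine polynomial of degree at most $n$.*

*(i) For $0<\eta\le1$ there is $g(x)=\sum_{i=1}^nc_i\tanh(a_ix)$ with $1\le a_i\le2$ such that*
$$
\sup_{\mathbb R}|\Lambda P-g|\le\eta|P|_1,\qquad \sum_i|c_i|\le(100^n/\eta)^n|P|_1.
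$$

*(ii) If $\int_0^\pi P(\theta)/\sin\theta\,d\theta=0$, then $|\Lambda P(x)|\le C2^ne^{-|x|}|P|_1$ for $|x|\ge1$.*

We choose $P$ at random. Fix an odd integer $q\ge3$ and integers $D\ge2$ and $N\ge q$. Define triangular weights
$$
w_m=\frac1N\Big(1-\frac{|m-DN|}{N}\Big)_+,\qquad \sum_mw_m=1.
$$
With independent standard Gaussian variables $\xi_m$, let
$$
P(\theta)=\sin^q\theta\sum_m\sqrt{w_m}\,\xi_m\cos m\theta,\qquad X=\Lambda P.\tag{3.3}
$$
Then $P$ is a sine polynomial of degree at most $(D+2)N$. Counting the zeros of $X$ gives our first main result.

**Theorem 3.1.** *As $n\to\infty$,*
$$
\sup_{f\in\Sigma_n^\circ(2)}Z(f,\mathbb R)\ge\Big(\frac2\pi-o(1)\Big)n\log n.
$$

Thus (S1) is false even without biases. The excess passes to two other common activations, and it compounds with depth.

**Corollary 3.1.** *(i) Shallow nets with $n$ softplus neurons, or with $n$ SiLU neurons, can have $cn\log n$ sign changes for all large $n$.*

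*(ii) Univariate sigmoid nets with $L$ hidden layers of width $n$ can have $\big((2/\pi-o(1))\,n\log n\big)^L$ sign changes, where $o(1)$ does not depend on $L$.*

For comparison, a ReLU net with the architecture in (ii) has at most $(n+1)^L$ linear pieces, and hence at most that many sign changes.

## 4. Failure of the Inverse Theorem and a Sharp Bernstein Inequality

Sign changes of very small amplitude would have no effect on approximation. The next theorem shows that the oscillations of our nets carry a fixed share of the energy.

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$.*

*(i) Some $f\in\Sigma_n^\circ(n)$ satisfies $\|f\|\le1$ and $\operatorname{dist}(f,\mathcal Z_{cn\log n})\ge c$.*

*(ii) For every integer $\nu$ with $n_0\le\nu\le n$, some $f\in\Sigma_n$ with*
$$
|a_i|,|b_i|\le2\nu^2n,\qquad |c_i|\le e^{7\nu^2}
$$
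*satisfies $\|f\|\le1$ and $\operatorname{dist}(f,\mathcal Z_{cn\log\nu})\ge c$.*

By (i), a shallow ReLU, arctan or erf net needs $\Omega(n\log n)$ neurons to imitate $n$ sigmoid neurons to a small constant accuracy. The same holds on $[0,1]^d$ for every $d$: regard $f$ as a function of the first coordinate and apply Fubini's theorem.

Part (ii) shows that the phenomenon does not require enormous weights. Taking $\nu=\lfloor\sqrt{(\log n)/7}\rfloor$ keeps all weights below $n^2$ and still gives order $n\log\log n$.

The order in (i) is optimal for the class in which it is attained.

**Theorem 4.2.** *Let $2\le A\le2^n$ and $f\in\Sigma_n^\circ(A)$. For all integers $r,M\ge1$,*
$$
\operatorname{dist}(f,\mathcal S_{M,r})\le C_r\Big(\frac{n\log A}{M}\Big)^r\|f\|.
$$

This theorem assumes no bound on the outer weights and no separation of the inner weights. Together, the two theorems identify the best Bernstein constant.

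**Corollary 4.1.** *For fixed $\alpha>0$ and $K\ge1$, and all large $n$,*
$$
\sup_{0\ne f\in\Sigma_n^\circ(n^K)}\frac{\|f\|_{B^\alpha}}{\|f\|}\asymp(n\log n)^\alpha.
$$
*In particular, (S2) is false for every $\alpha>0$.*

The examples so far depend on $n$. A single target can exhibit the gain at all widths.

**Theorem 4.3.** *For every $\alpha>0$ and $\beta\ge0$ there are $f\in L^2[0,1]$ and $c,C>0$ such that, for all $n\ge2$,*
$$
\operatorname{dist}(f,\Sigma_n)\le\frac{C}{n^\alpha(\log n)^{\alpha+\beta}},\qquad
\operatorname{dist}(f,\mathcal Z_n)\ge\frac{c}{n^\alpha(\log n)^{\beta}}.
$$

When $\beta=0$, sigmoid nets reach error $\varepsilon$ with $O(\varepsilon^{-1/\alpha}/\log(1/\varepsilon))$ neurons. ReLU, arctan and erf nets, splines of any fixed degree, and rational functions all need size $\Omega(\varepsilon^{-1/\alpha})$.

**Corollary 4.2.** *Statement (S3) is false for every $\alpha>0$.*

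**Remark 4.1.** The map $\rho\mapsto\sum_k k^{-1}\rho(x/k)$ is of the type occurring in Müntz's formula for the Riemann zeta function [20, Chap. 2], with $L^2(dx)$ corresponding to the critical line. The logarithm in (5.3) below is a counterpart of the logarithm in the mean square of $\zeta(1/2+it)$. Our proofs use no property of $\zeta$.

**Remark 4.2.** Theorem 4.2 concerns approximation of bias-free nets. It does not bound their exact number of zeros, and its proof does not allow general biases. We therefore do not claim that $n\log n$ is the maximal order of $Z(f,\mathbb R)$ on $\Sigma_n$. We also leave open the analogues of (S2) and (S3) in $L^p$ for $p\ne2$.

## 5. Stepping Stone: Covariance Estimates via Almost Orthogonality

We show that for $1\ll x\ll N$, the process $X$ in (3.3) has amplitude of order $x^{-1/2}$ and frequency of order $DN/x$. Put
$$
\kappa=\int_0^\pi\sin^{2q-2}\theta\,d\theta,\qquad
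Y_0=\sqrt{\frac x\kappa}\,X(x),\qquad
Y_1=\sqrt{\frac x\kappa}\,\frac{x}{DN}\,X'(x).
$$

**Theorem 5.1.** *For $1\le x\le N$,*
$$
\operatorname{Cov}(Y_0,Y_1)=\begin{pmatrix}1&0\\0&1-\frac1{2q}\end{pmatrix}+O_q\Big(\frac1D+\frac1x+\frac{x^2}{N^2}\Big),\tag{5.1}
$$
*where $\operatorname{Cov}$ denotes the covariance matrix, and*
$$
\mathbb E X''(x)^2\le C_q(DN)^4x^{-5}.\tag{5.2}
$$
*Moreover, $\int_0^\pi P(\theta)/\sin\theta\,d\theta=0$, and*
$$
\mathbb E|P|_1^2\le2N,\qquad \mathbb E\int_{\mathbb R}X(x)^2\,dx\le C_{q,D}\log N.\tag{5.3}
$$

For a trigonometric polynomial $u$, define a vector $V_u(x)$, indexed by the support of $(w_m)$, by
$$
V_u(x)_m=\sqrt{w_m}\sum_{k\in\mathbb O}\frac{\sin^q\theta_k}{k}\,u(\theta_k)\,e^{im\theta_k}.
$$
We use the standard Hermitian inner product and write $|\cdot|$ for its norm. The next lemma says that different poles contribute almost orthogonal vectors. It is an elementary estimate of large sieve type [21].

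**Lemma 5.1.** *For trigonometric polynomials $u,v$ and all $x\ge1$,*
$$
x\langle V_u(x),V_v(x)\rangle=\frac12\int_{-\pi}^{\pi}u\bar v\,\sin^{2q-2}\theta\,(1-\cos\theta)\,d\theta+O\Big(\frac1x+\frac{x^2}{N^2}\Big).
$$
*The implied constant depends only on $q,u,v$.*

*Proof.* Expand the inner product as an absolutely convergent double sum over $k,l\in\mathbb O$.

Since $\sum_m w_m=1$, the diagonal part equals $x^{-2}\sum_k\Psi(k/x)$, where
$$
\Psi(t)=t^{-2}\,(u\bar v\sin^{2q})\big(2\arctan(1/t)\big).
$$
By (3.1), $\Psi$ is a rational function with no real poles, and it is $O(t^{-2})$ at infinity. It therefore has bounded variation, so
$$
\frac2x\sum_{k\in\mathbb O}\Psi(k/x)=\int_{\mathbb R}\Psi(t)\,dt+O(1/x).
$$
The substitution $1/t=\tan(\theta/2)$ turns $t^{-2}|dt|$ into $d\theta/(1+\cos\theta)=(1-\cos\theta)\,d\theta/\sin^2\theta$. This gives the main term and the error $O(1/x)$.

For the off-diagonal part we use Fejér's formula and the subtraction formula for the arctangent:
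$$
\Big|\sum_mw_me^{im\phi}\Big|=\frac{\sin^2(N\phi/2)}{N^2\sin^2(\phi/2)},\qquad
\sin^2\frac{\theta_k-\theta_l}{2}=\frac{x^2(k-l)^2}{(k^2+x^2)(l^2+x^2)}.
$$
Also, (3.1) gives
$$
\frac{|\sin\theta_k|^q}{|k|}(k^2+x^2)=2x|\sin\theta_k|^{q-1}\le2x|\sin\theta_k|.
$$
Hence the off-diagonal part has absolute value at most
$$
\frac{4\|u\|_\infty\|v\|_\infty}{N^2}\sum_{k\ne l}\frac{|\sin\theta_k||\sin\theta_l|}{(k-l)^2}
\le\frac C{N^2}\sum_k\sin^2\theta_k\le\frac{Cx}{N^2}.
$$
The first inequality uses $2ab\le a^2+b^2$. The second uses $\sin^2\theta_k\le\min\{1,4x^2/k^2\}$. Multiplying by $x$ finishes the proof. ∎

*Proof of Theorem 5.1.* Because $q$ is odd, $k^{-1}\sin^q\theta_k$ is even in $k$. Thus $V_1$ is real and $X=\sum_m\xi_m(V_1)_m$. Covariances of $X$ and its derivatives are inner products of $V_1$ and its derivatives.

The series defining $V_u$ and its differentiated series converge locally uniformly. Let $\mathsf M$ multiply the $m$-th coordinate by $m$. By (3.1),
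$$
xV_u'=V_{qu\cos+u'\sin}+i\,\mathsf M V_{u\sin}.\tag{5.4}
$$
The operator $\mathsf M-DN$ has norm at most $N$. For $1\le x\le N$, Lemma 5.1 gives $|V_u(x)|\le C_{q,u}x^{-1/2}$. Therefore
$$
\Big|\frac{x}{DN}V_1'-iV_{\sin}\Big|\le\frac{C_q}{D\sqrt x}.
$$
For $(u,v)=(1,1)$, $(1,\sin)$ and $(\sin,\sin)$, the main terms in Lemma 5.1 are respectively
$$
\kappa,\qquad 0,\qquad \int_0^\pi\sin^{2q}\theta\,d\theta=\Big(1-\frac1{2q}\Big)\kappa.
$$
This proves (5.1). Applying (5.4) twice writes $x^2V_1''$ as a fixed combination of vectors $\mathsf M^jV_u$ with $j\le2$, which proves (5.2).

The function $\sin^{q-1}\theta$ is a cosine polynomial of degree $q-1$, while $w_m=0$ for $m\le q$. This gives $\int_0^\pi P/\sin\theta\,d\theta=0$.

The quantity $|P|_1$ is the sum of the absolute values of the complex Fourier coefficients of $P$, and that norm is submultiplicative. Hence $|P|_1\le\sum_m\sqrt{w_m}|\xi_m|$. Fewer than $2N$ weights are nonzero, so the Cauchy–Schwarz inequality gives $\mathbb E|P|_1^2\le2N$.

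It remains to integrate $\mathbb EX^2$. We have three bounds:

- On $[0,1]$, $\mathbb EX^2\le\pi^2$, because $\sum_k|\sin\theta_k/k|\le\pi$ by (6.1) below.
- On $[1,(D+2)N]$, $\mathbb EX^2\le C_q(1/x+x/N^2)$ by Lemma 5.1.
- On $[(D+2)N,\infty)$, $\mathbb EX^2\le CN4^{(D+2)N}e^{-2x}$ by Lemma 3.2(ii).

Since $X$ is odd and $4<e^2$, these bounds prove (5.3). ∎

## 6. Proofs

We begin with the two lemmas of Section 3, whose proofs do not use Section 5.

*Proof of Lemma 3.1.* The partial fraction expansion of the hyperbolic tangent is
$$
\pi\tanh\frac{\pi y}{2}=\sum_{k\in\mathbb O}\frac{2y}{k^2+y^2}.\tag{6.1}
$$
With (3.1), it gives $\sum_k|\sin\theta_k/k|\le\pi$. Since $|\sin m\theta|\le m|\sin\theta|$, we obtain $|S_m|\le\pi m$.

For real $|s|<1$ put $y=x(1+s)/(1-s)$. By (3.1),
$$
\frac{2y}{k^2+y^2}=\frac{1-s^2}{k}\cdot\frac{\sin\theta_k}{1-2s\cos\theta_k+s^2}=\frac{1-s^2}{k}\sum_{m\ge1}s^{m-1}\sin m\theta_k.
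$$
The double series over $k$ and $m$ converges absolutely, so summing over $k$ proves (3.2) for real $s$. Both sides are holomorphic in $|s|<1$, because $(1+s)/(1-s)$ has positive real part there. ∎

*Proof of Lemma 3.2.* (i) Let $\sum_{j<n}\ell_{ij}t^j$, $1\le i\le n$, be the Lagrange basis polynomials for the nodes $i/n$. The product formula for these polynomials gives
$$
\sum_{i,j}|\ell_{ij}|\le\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(4n)^{n-1}}{(n-1)!}\le11^n.
$$
Put $\epsilon=\eta100^{-n}$ and $s_i=\epsilon i/n$. At $s=s_i$, the terms of (3.2) with $m>n$ sum to at most $8n\epsilon^n$ in absolute value. Interpolation reproduces the other terms exactly. Hence, for $m\le n$,
$$
\Big|S_m(x)-\epsilon^{1-m}\sum_i\ell_{i,m-1}G(x,s_i)\Big|\le8n11^n\epsilon\le\eta.
$$
Multiply by $p_m$ and sum over $m$. The resulting net has inner weights $\frac\pi2\cdot\frac{1+s_i}{1-s_i}\in[1,2]$, and its outer weights satisfy
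$$
\sum_i|c_i|\le4\cdot11^n\epsilon^{1-n}|P|_1\le\epsilon^{-n}|P|_1.
$$

(ii) On $|s|=1/2$ the real part of $(1+s)/(1-s)$ is at least $1/3$. Thus $|G(x,s)-\pi/(1-s^2)|\le Ce^{-x}$ for $x\ge1$. The coefficient of $s^{m-1}$ in $\pi/(1-s^2)$ is $\pi$ for odd $m$ and $0$ for even $m$, which equals $\int_0^\pi\sin m\theta/\sin\theta\,d\theta$. Cauchy's estimate now gives
$$
\Big|S_m(x)-\int_0^\pi\frac{\sin m\theta}{\sin\theta}\,d\theta\Big|\le C2^me^{-x}.
$$
The claim follows by linearity and oddness. ∎

For Theorem 3.1 we use two standard facts [22, Chaps. 1 and 3]. Let $X$ be a centered Gaussian process with $C^1$ paths and positive variance on a compact interval. By Bulinskaya's lemma, almost surely all its zeros there are simple. By the Kac–Rice formula, their expected number is
$$
\frac1\pi\int\frac{\sqrt{\mathbb EX^2\,\mathbb EX'^2-(\mathbb EXX')^2}}{\mathbb EX^2}\,dx.
$$

*Proof of Theorem 3.1.* Fix $q$, take $D$ large in terms of $q$, and let $N=\lfloor n/(D+2)\rfloor$ with $n$ large. On $[D,N/D]$ the error in (5.1) is $O_q(1/D)$. The expected number of zeros of $X$ in this interval is therefore at least
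$$
\Big(\sqrt{1-\tfrac1{2q}}-\frac{C_q}D\Big)\int_D^{N/D}\frac{DN}{\pi x}\,dx
=\Big(\sqrt{1-\tfrac1{2q}}-\frac{C_q}D\Big)\frac{DN}{\pi}\log\frac N{D^2}.
$$
Some realization has at least this many simple zeros there. Being odd, it has at least twice as many sign changes on $\mathbb R$.

Finitely many strict signs survive a small uniform perturbation. Lemma 3.2(i) thus gives a net in $\Sigma_n^\circ(2)$ with the same lower bound, and
$$
\liminf_{n\to\infty}\frac{\sup_{f\in\Sigma_n^\circ(2)}Z(f,\mathbb R)}{n\log n}\ge\frac2\pi\cdot\frac D{D+2}\Big(\sqrt{1-\tfrac1{2q}}-\frac{C_q}D\Big).
$$
Let $D\to\infty$ and then $q\to\infty$. ∎

*Proof of Corollary 3.1.* (i) Let $f$ be a net from Theorem 3.1. Since $\sigma$ is the derivative of softplus, $f$ is a pointwise limit of softplus nets with $2n$ neurons. For SiLU, $t\sigma(t)+(-t)\sigma(-t)=t\tanh(t/2)$. So $xf(x)$ is a SiLU net with $2n$ neurons and at least $Z(f,\mathbb R)-1$ sign changes.

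(ii) Suppose that a continuous $f$ alternates at $x_0<\dots<x_m$ and that $g$ alternates at $y_0<\dots<y_l$. For large $\lambda$, the function $\lambda f$ passes through $y_0,\dots,y_l$, in this order or its reverse, inside each $(x_{j-1},x_j)$. By (2.1), $g(\lambda f)$ has at least $ml$ sign changes. Induction on the depth proves the claim. ∎

Theorems 4.1 and 4.3 use the following building block.

**Lemma 6.1.** *There are absolute constants $\gamma>0$ and $n_0$ such that, for $n\ge n_0$, some $g_n\in\Sigma_n^\circ(2)$ has these properties:*

*(a) $\|g_n\|_{L^2(\mathbb R)}\le2$.*

*(b) $\|g_n-h\|_{L^2[0,n/2]}\ge\gamma$ whenever $Z(h,[0,n/2])\le\gamma n\log n$.*

*(c) $\sum_i|c_i|\le e^{6n^2}$, and $|g_n(x)|\le e^{-|x|}$ for $|x|\ge7n^2$.*

*Proof.* Take $q=3$. Fix $D$ so large that the matrix in (5.1) has eigenvalues in $[1/2,2]$ for $D\le x\le N/D$. Let $N=\lfloor n/(D+2)\rfloor$. All constants below are absolute.

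We first treat a single oscillation. For $D\le x\le N/D$ and $0<\delta\le1/2$, put $\ell=\delta x/(DN)$ and $I=[x-\ell,x+\ell]\subset[1,N]$. For $|t|\le1$, Taylor's formula gives
$$
\Big|\sqrt{x/\kappa}\,X(x+t\ell)-Y_0-\delta tY_1\Big|\le R:=\sqrt{x/\kappa}\;\ell\int_I|X''|.
$$
By (5.2) and the Cauchy–Schwarz inequality, $\mathbb ER^2\le C\delta^4$.

Call $I$ *good* if $|Y_0|\le\delta/8$, $Y_1\ge1$ and $R\le\delta/8$. The density of $(Y_0,Y_1)$ is bounded below on $[-1,1]\times[1,2]$, so $I$ is good with probability at least $c\delta-C\delta^2$. Fix $\delta$ so that this is a positive constant $p$.

On a good interval, $\sqrt{x/\kappa}\,X(x+t\ell)$ is at least $\delta/4$ for $t\ge1/2$ and at most $-\delta/4$ for $t\le-1/2$. The positive and negative parts of $X$ then satisfy
$$
\int_IX_+^2\ge\frac cN,\qquad\int_IX_-^2\ge\frac cN.\tag{6.2}
$$

Now use the centers $x=De^{j/N}$ for integers $0\le j\le N\log(N/D^2)$. The resulting intervals are disjoint, and for large $N$ their number $J$ is at least $\frac12N\log N$. The number of good intervals is at most $J$ and has mean at least $pJ$. It is therefore at least $pJ/2$ with probability at least $p/2$. By (5.3) and Markov's inequality, one such realization also satisfies
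$$
\int_{\mathbb R}X^2\le C\log N,\qquad |P|_1\le C\sqrt N.
$$

Suppose that $Z(h,[0,n/2])\le pJ/4$. By (2.1), $h$ is nonnegative throughout, or nonpositive throughout, on each of at least $pJ/4$ good intervals. Summing (6.2) over them gives $\int_0^{n/2}(X-h)^2\ge c\log N$.

Divide $P$ by $\sqrt{C\log N}$ and call the result $\tilde P$. Then $\phi=\Lambda\tilde P$ has $\|\phi\|_{L^2(\mathbb R)}\le1$ and satisfies (b) with some absolute constant. Also $|\tilde P|_1\le n$ for large $n$.

Finally, apply Lemma 3.2(i) to $\tilde P$ with $\eta=2^{-n}$. Since $\phi$ vanishes at infinity by Lemma 3.2(ii), the resulting outer weights satisfy $|\sum_ic_i|\le n2^{-n}$. Subtract this sum from $c_1$. We obtain a net $g_n$ with
$$
\sum_ic_i=0,\qquad \sup_{\mathbb R}|g_n-\phi|\le2n2^{-n},\qquad \sum_i|c_i|\le2n200^{n^2}\le e^{6n^2}.
$$
Because $a_i\ge1$ and $\sum_i c_i=0$, we have $|g_n(x)|\le2e^{6n^2-2|x|}$, which proves (c). Use the uniform bound on $|x|\le7n^2$, and use (c) and Lemma 3.2(ii) elsewhere. This gives $\|g_n-\phi\|_{L^2(\mathbb R)}\to0$, so (a) and (b) hold for large $n$. ∎

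After increasing $n_0$ if necessary, the rescaled net $\psi_n(x)=n^{3/2}g_n(n^3x)$ has inner weights at most $2n^3$ and outer weights at most $e^{7n^2}$ in absolute value. It satisfies
$$
\|\psi_n\|_{L^2(\mathbb R)}\le2,\qquad |\psi_n(x)|\le e^{-n|x|}\quad\text{for }|x|\ge\tfrac12,\tag{6.3}
$$
$$
\|\psi_n-h\|_{L^2(-1/2,1/2)}\ge\gamma\quad\text{if } Z\big(h,(-\tfrac12,\tfrac12)\big)\le\gamma n\log n.\tag{6.4}
$$

*Proof of Theorem 4.1.* For (i), take $f(x)=\frac12\sqrt{n/2}\,g_n(nx/2)$ and apply Lemma 6.1.

For (ii), let $J=\lfloor n/\nu\rfloor$ and
$$
F(x)=\sum_{j=1}^J\psi_\nu\big(Jx-j+\tfrac12\big).
$$
This net belongs to $\Sigma_n$ and obeys the stated weight bounds. On $I_j=((j-1)/J,j/J)$, the terms other than the $j$-th sum to at most $4e^{-\nu/2}$ in absolute value, by (6.3). For large $n_0$ this is at most $\min\{1,\gamma/2\}$. In particular, $\|F\|\le3$.

Suppose that $Z(h,[0,1])\le\frac12J\gamma\nu\log\nu$. By (2.1), at least $J/2$ of the intervals satisfy $Z(h,I_j)\le\gamma\nu\log\nu$. By (6.4), each of these contributes at least $\gamma^2/(4J)$ to $\|F-h\|^2$. Since $J\nu\ge n/2$, the net $f=F/3$ has the required properties. ∎

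*Proof of Theorem 4.2.* We may assume that $f\ne0$ and that the $a_i$ are distinct. Put $F(z)=f(z)/z$ and $H=\max_{[0,1]}|F|$.

*Step 1: a bound in the complex plane.* By (6.1),
$$
F(z)=\sum_{k=1,3,5,\dots}k^{-2}\rho(z^2/k^2),\qquad \rho(u)=\sum_{i=1}^n\frac{8a_ic_i}{\pi^2+4a_i^2u}.
$$
The coefficients $k^{-2}$ with $k\ge3$ sum to $\pi^2/8-1<1/4$. Hence $\max_{[0,1]}|\rho|\le\frac43H$.

The poles of $\rho$ are among the points $-d_i$, where $d_i=\pi^2/(4a_i^2)\ge2A^{-2}$. We now use the Bernstein–Walsh argument [23]. The Möbius map
$$
v_i(u)=\frac{u(1+d_i)}{u+d_i}
$$
preserves $[0,1]$ and sends $-d_i$ to infinity. Define $\Phi$ on the complement of $[0,1]$ by $\Phi(v)+\Phi(v)^{-1}=4v-2$ and $|\Phi|>1$. It has a simple pole at infinity, its modulus tends to $1$ on $[0,1]$, and $|\Phi(v)|\le4|v|+3$.

The function $\rho/\prod_i\Phi(v_i)$ is holomorphic on the Riemann sphere minus $[0,1]$. The maximum principle gives
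$$
|\rho(u)|\le\tfrac43H\prod_i\big(4|v_i(u)|+3\big).
$$
Let
$$
\Omega=\{|z|\le1/A\}\cup\{|z|\le2,\ |\arg z|\le\pi/4\}.
$$
If $u=z^2$ with $z\in\Omega$, then $\operatorname{Re}u\ge0$ or $|u|\le d_i/2$. In both cases $|u+d_i|\ge\max\{|u|,d_i/2\}$, so $|v_i(u)|\le1+2|u|\le9$. Since $\Omega$ is stable under $z\mapsto z/k$ for $k\ge1$,
$$
\sup_\Omega|F|\le2\cdot39^nH.\tag{6.5}
$$

*Step 2: piecewise polynomials of high degree.* Cut $[0,1]$ at the points $(3/4)^j$, stopping at the first one that is at most $1/(2A)$. This gives $J\le C\log A$ intervals, each of length at least $1/(8A)$. For each interval $I$, the concentric disc of radius $|I|$ lies in $\Omega$.

On each $I$, let $T_m$ be the Taylor polynomial of $F$ of degree less than $m$ at the midpoint. By (6.5),
$$
|F-T_m|\le4\cdot39^n2^{-m}H\quad\text{on }[0,1].\tag{6.6}
$$
For $m=11n$ the right side is at most $H/8$. Take an interval $I$ on which $|F|$ attains $H$. Markov's polynomial inequality shows that $|T_{11n}|$ is at least half its maximum over $I$ on a subinterval $I'$ of length $|I|/(4(11n)^2)$. There $|F|\ge H/4$, and so
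$$
\|f\|^2\ge\frac{H^2}{16}\int_{I'}x^2\,dx\ge\frac{H^2|I'|^3}{48}.
$$
Thus $H\le C(n^2A)^{3/2}\|f\|$.

Put $Q_m=xT_m$. Since $A\le2^n$, (6.6) yields an absolute integer $C_1$ such that
$$
\|f-Q_m\|\le2^{-m/2}\|f\|\quad\text{for }m\ge C_1n.\tag{6.7}
$$

*Step 3: reduction to fixed degree.* For a polynomial $Q$ of degree at most $m$, the classical Bernstein and Markov inequalities in $L^2[-1,1]$ [24, 25] state that
$$
\|(1-t^2)^{r/2}Q^{(r)}\|_2\le C_rm^r\|Q\|_2,\qquad \|Q^{(r)}\|_2\le C_rm^{2r}\|Q\|_2.
$$
Divide $[-1,1]$ at the points $\cos(\pi j/L)$. The two end cells have length $O(L^{-2})$. Every other cell $E$ has length at most $2\pi L^{-1}\min_E\sqrt{1-t^2}$.

On a cell $E$, Taylor approximation of degree less than $r$ has $L^2$ error at most $|E|^r\|Q^{(r)}\|_{L^2(E)}$. For $L\ge m$, the total error is therefore at most $C_r(m/L)^r\|Q\|_2$. For $L<m$, the zero function achieves the same bound.

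Transfer this mesh to each of the $J$ intervals of Step 2. The piecewise polynomials of degree less than $r$ on the resulting partition form a linear space $W\subset\mathcal S_{JL,r}$. With $m_j=2^jC_1n$, write
$$
f=Q_{m_0}+\sum_{j\ge0}(Q_{m_{j+1}}-Q_{m_j}).
$$
Approximating each term from $W$ and using (6.7), we obtain
$$
\operatorname{dist}(f,W)\le C_rL^{-r}\Big(m_0^r+\sum_{j\ge0}m_{j+1}^r2^{-m_j/2}\Big)\|f\|\le C_r(n/L)^r\|f\|.
$$
For $M\ge J$, take $L=\lfloor M/J\rfloor$. For $M<J$, the zero function suffices. ∎

*Proof of Corollary 4.1.* Fix an integer $r>\alpha$. By (2.2), the net in Theorem 4.1(i) has $\operatorname{dist}(f,\mathcal S_{M,r})\ge c$ for all $M\le cn\log n/r$. Lemma 2.1 gives the lower bound.

For large $n$ we have $n^K\le2^n$. Theorem 4.2 then gives
$$
\operatorname{dist}(f,\mathcal S_{M,r})\le C\min\{1,(n\log n/M)^r\}\,\|f\|
$$
for every $f\in\Sigma_n^\circ(n^K)$. Lemma 2.1 gives the upper bound. ∎

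*Proof of Theorem 4.3.* Put $\lambda_j=2^{-j\alpha}j^{-\alpha-\beta}$. Choose $j_0\ge1$ with $2^{j_0}\ge n_0$ and $\sum_{j\ge j_0}e^{-2^{j-1}}\le\gamma/4$.

For $j\ge j_0$, let $I_j$ be the open interval with center $2^{-j}$ and length $\ell_j\le2^{-j-2}$, and set
$$
f_j(x)=\ell_j^{-1/2}\,\psi_{2^j}\big((x-2^{-j})/\ell_j\big).
$$
The intervals are disjoint subsets of $[0,1]$. Choose the lengths inductively, so small that
$$
\Big\|\sum_{j_0\le i<j}\lambda_if_i\Big\|_{L^2(I_j)}\le\frac{\gamma\lambda_j}4.\tag{6.8}
$$
By (6.3), $\|f_j\|\le2$ and $\|f_j\|_{L^2(\mathbb R\setminus I_j)}\le e^{-2^{j-1}}$. In particular, $f=\sum_{j\ge j_0}\lambda_jf_j$ converges in $L^2[0,1]$.

The partial sum up to index $j$ belongs to $\Sigma_{2^{j+1}}$, and the remainder has norm at most $C\lambda_j$. This proves the upper bound.

For the lower bound, let $h$ have at most $\gamma2^j\log2^j$ sign changes. Then $\|\lambda_jf_j-h\|_{L^2(I_j)}\ge\gamma\lambda_j$ by (6.4). On $I_j$, the earlier terms have norm at most $\gamma\lambda_j/4$ by (6.8). The later terms obey the same bound, by the choice of $j_0$ and because $\lambda_i$ decreases. Hence
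$$
\|f-h\|\ge\gamma\lambda_j/2.
$$
Given $n\ge2$, take the least $j\ge j_0$ with $\gamma2^j\log2^j\ge n$. Then $j2^j\asymp n$ and $j\asymp\log n$, so $\lambda_j\asymp n^{-\alpha}(\log n)^{-\beta}$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.3 with $\beta=1/\tau$. For $n\ge2$, the terms of the series in (S3) are $O(n^{-1}(\log n)^{-1-\alpha\tau})$, so that series converges. By (2.2), the terms of the series in Lemma 2.1 are at least $c/(M\log M)$ for $M\ge2$, so that series diverges. Hence $f\notin B^\alpha$. ∎
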